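Claude

*Autonomous unpublished manuscript*

*Research article*

# Nodewise accuracy of the distributed Newton method with backward Euler prediction: a sharp threshold and the growth exponent in the network size

**Abstract:** We ask whether the $O(h^2)$ accuracy of the distributed Newton method with backward Euler prediction holds at every node, uniformly in the number $n$ of nodes. Here $h$ is the sampling period, the Newton series is truncated at a fixed level $K$, the Hessian is block diagonally dominant with ratio $\rho<1$, and the data obey nodewise bounds. When the method is stable in the Euclidean norm, we find an explicit exponent $\alpha\in[0,1/2)$ such that the largest nodewise error is asymptotically $O(n^{\alpha+\varepsilon}h^2)$ for every $\varepsilon>0$. This bound requires small $h$ and is local for nonquadratic costs. If $\alpha>0$, quadratic problems on planar networks of bounded degree, with $h$-dependent trajectories, have error at least $cn^\alpha h^2$. The exponent is positive exactly when $\rho^{K+1}$ exceeds a closed-form threshold, which is $1/3$ for the full step and takes its largest value $1/2$ at step size $2/3$. The formula for $\alpha$ extends to all consistent linear predictors with constant coefficients.

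**Keywords:** time-varying optimization; prediction-correction strategy; backward Euler prediction; maximum norm; scalability

**Mathematics Subject Classification:** 49M15, 90C25, 93A14, 47A12

## 1. Introduction

Time-varying distributed optimization asks a network of devices to follow the minimizer of a cost that drifts while they compute. It arises in power systems, robotics and sensor networks; see the survey [1]. Each node acts on its own block of the solution, so a large error at one node matters even when the average error is small.

Prediction-correction methods sample the cost with period $h$, forecast the next minimizer and then refine the forecast. The decentralized methods of [2] approximate the inverse Hessian by the truncated series of network Newton [3]. Sun, Zhu and Xu [4] keep this series in the correction only. Their method, DeNSP, predicts by the backward Euler rule $2\mathbf x_{k-1}-\mathbf x_{k-2}$, which needs no communication. The centralized form of this rule is due to Lin et al.; see [5, Remark 3.9]. Kamijima, Marumo and Takeda [5, Theorem 3.7] prove that it gives error $O(h^2)$ if the correction contracts by a factor below $1/3$. Their recursion uses only the triangle inequality, so it applies in any norm in which that contraction holds.

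The estimates in [2,4] concern the Euclidean norm of the stacked error. Suppose that every node moves with bounded acceleration. An estimate of this kind then gives $O(h^2)$ for the root mean square over the nodes, but only $O(\sqrt n\,h^2)$ for the worst node. We ask how the error at the worst node really depends on $n$.

Control theory studies size dependence under the names of string stability [6] and scalable input-to-state stability [7]. Tegling, Bamieh and Sandberg [8] show that second-order consensus can lose stability on growing directed graphs, while it is easily kept stable on undirected ones. The effect found here is different. The graph is undirected, all modes decay at a rate independent of $n$, and the error nevertheless concentrates on a few nodes.

We use several known ideas. The $\ell^p$ spectra of homogeneous trees are ellipses [9]. Form inequalities for symmetric contractions reduce to a two-point space, which gives the sharp sector for their $\ell^p$ numerical range [10–12]. On graphs of subexponential growth the spectrum does not depend on $p$ [13], by a weighted resolvent estimate of Combes–Thomas type [14]. Our main observation is that the full two-point region can be realized by finite planar networks whose size is exactly what the $\ell^p$ estimate permits. We know of no earlier determination of the resulting exponent. The contributions are as follows.

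1) For diagonally dominant costs and any consistent linear predictor with constant coefficients that is stable in the Euclidean norm, we determine the exponent of $n$ in the worst nodewise error (Theorems 1 and 2). The upper bound requires small $h$ and is local for nonquadratic costs.

2) For DeNSP we compute the threshold at which this exponent becomes positive (Theorem 3). The contraction condition $1/3$ is sharp for the full step. Damping raises the threshold on $\rho^{K+1}$ to $1/2$ and no further, and as the step size tends to zero the exponent tends to $1/2$.

Section 2 describes the problem, and Section 3 describes the algorithm and its error dynamics. Section 4 states the results. Section 5 works out an example, and Section 6 concludes. The proofs are in the Supplementary.

## 2. Preliminaries

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n$ nodes. Node $i$ holds $\mathbf x^i\in\mathbb R^d$, and the network tracks

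$$
\mathbf x^*(t)=\arg\min_{\mathbf x}F(\mathbf x;t),\qquad F(\mathbf x;t)=\sum_{i\in V}f^i(\mathbf x^i;t)+\sum_{\{i,j\}\in E}g^{i,j}(\mathbf x^i,\mathbf x^j;t). \tag{2.1}
$$

The cost is $C^2$ in $\mathbf x$. We split its Hessian as $\mathbf H=\mathbf D-\mathbf B$, where $\mathbf D$ is the block diagonal part, and put $\mathbf J=\mathbf D^{-1}\mathbf B$.

The model case is the penalized resource allocation problem of [2,4]. Its scalar quadratic version with edge weights is

$$
F(\mathbf x;t)=\frac12\sum_{i\in V}m_i\big(x^i-c^i(t)\big)^2+\frac12\sum_{\{i,j\}\in E}B_{ij}(x^i-x^j)^2,\qquad m_i,B_{ij}>0. \tag{2.2}
$$

**Notation:** The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the spectral norm of a block. We write $\|\mathbf x\|_p=(\sum_i|\mathbf x^i|^p)^{1/p}$ and $\|\mathbf x\|_\infty=\max_i|\mathbf x^i|$, and use the same symbols for induced norms. By the Schur test, $\|\mathbf S\|_p\le s$ for all $p$ if all row and column sums of $(|\mathbf S_{ij}|)$ are at most $s$. We set $t_k=kh$, $\mathbf x^*_k=\mathbf x^*(t_k)$ and $\mathbf e_k=\mathbf x_k-\mathbf x_k^*$. The imaginary unit is $\mathrm i$.

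## 3. Algorithm

### 3.1. Prediction and correction

Fix real numbers $a_1,\dots,a_r$ and put $a(w)=\sum_{j=1}^ra_jw^j$. We assume that the predictor is consistent of order $\nu\ge1$, meaning that $(1-w)^\nu$ divides $1-a(w)$. Backward Euler prediction has $a(w)=2w-w^2$ and $\nu=2$. The extrapolations of [5] and constant momentum are further examples.

**Algorithm 1.** Choose $K\ge0$, $\gamma\in(0,1]$ and $\mathbf x_0,\dots,\mathbf x_{r-1}$. For $k\ge r$:

1. Predict $\mathbf x_{k|k-1}=\sum_{j=1}^ra_j\mathbf x_{k-j}$.
2. Evaluate $\nabla F$, $\mathbf D$ and $\mathbf B$ at $(\mathbf x_{k|k-1};t_k)$.
3. Correct $\mathbf x_k=\mathbf x_{k|k-1}-\gamma\sum_{j=0}^K\mathbf J^j\mathbf D^{-1}\nabla F$.

Each sample takes $K+1$ exchanges between neighbors. With backward Euler prediction, this is DeNSP as defined by (3.12), (3.15) and (3.16) of [4]. We keep $K$ fixed throughout.

### 3.2. The dynamical system of the error

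Define

$$
\varphi(\zeta)=1-\gamma+\gamma\zeta^{K+1},\qquad \boldsymbol\tau_k=\mathbf x^*_k-\sum_{j=1}^ra_j\mathbf x^*_{k-j}.
$$

The identity $\sum_{j=0}^K\mathbf J^j\mathbf D^{-1}\mathbf H=\mathbf I-\mathbf J^{K+1}$ shows that, for a quadratic cost with constant Hessian,

$$
\mathbf e_k=\varphi(\mathbf J)\hat{\mathbf e}_k,\qquad \hat{\mathbf e}_k:=\mathbf x_{k|k-1}-\mathbf x_k^*=\sum_{j=1}^ra_j\mathbf e_{k-j}-\boldsymbol\tau_k. \tag{3.1}
$$

Let $A(\zeta)$ be the $r\times r$ companion matrix with first row $\varphi(\zeta)(a_1,\dots,a_r)$. Its spectral radius is below $1$ exactly when $\zeta$ lies outside the closed set

$$
\mathcal U=\{\zeta\in\mathbb C:\ a(w)\varphi(\zeta)=1\text{ for some }|w|\le1\}. \tag{3.2}
$$

The matrix $\mathbf D^{-1/2}\mathbf B\mathbf D^{-1/2}$ has zero trace. It therefore has negative eigenvalues unless $\mathbf B=0$, contrary to (4.5) of [4]. We do not use the convergence analysis of [4].

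## 4. Convergence analysis

The following assumptions constrain each node separately. Their constants $0<m<M$, $0<\rho<1$ and $L,Q>0$ do not depend on $n$.

**Assumption 1.** *For all $\mathbf x$, $t$ and $i$,*

$$
m\mathbf I\preceq\mathbf D_{ii}\preceq M\mathbf I,\qquad \sum_{j\ne i}|\mathbf B_{ij}|\le\rho\,\lambda_{\min}(\mathbf D_{ii}).
$$

**Assumption 2.** *For all $i$ and all arguments,*

$$
\sum_j|\mathbf H_{ij}(\mathbf x;t)-\mathbf H_{ij}(\mathbf y;s)|\le L(\|\mathbf x-\mathbf y\|_\infty+|t-s|).
$$

**Assumption 3.** *The trajectory $\mathbf x^*$ is $C^\nu$, and its derivatives of orders $1,\dots,\nu$ have maximum norm at most $Q$.*

Assumption 1 gives $\mathbf H\succeq(1-\rho)m\mathbf I$ and $\|\mathbf J\|_\infty\le\rho$. The matrix $\mathbf J$ is similar to a symmetric matrix, so it is diagonalizable with spectrum in $[-\rho,\rho]$. The resource allocation problem of [4] satisfies Assumption 1 when the degrees are bounded.

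We call the method *stable in the Euclidean norm* if

$$
\mathcal U\cap[-\rho,\rho]=\emptyset. \tag{4.1}
$$

This condition is necessary. Every $\zeta\in[-\rho,\rho]$ is an eigenvalue of $\mathbf J$ for some time-invariant quadratic on two nodes. If $\zeta\in\mathcal U$, the method fails to converge on that problem for some starting values.

The nodewise error is governed by nonreal points of $\mathcal U$, although these are never eigenvalues of $\mathbf J$. For $0\le\delta<1$ define the lens

$$
W_\delta=\left\{\frac{\cosh(\eta+\mathrm i\theta)}{\cosh u}:\ u\ge0,\ 0\le\eta\le\delta u,\ \theta\in\mathbb R\right\}. \tag{4.2}
$$

These sets increase with $\delta$, starting from $W_0=[-1,1]$. Under (4.1), put

$$
\delta_*=\inf\{\delta\in[0,1):\ \rho W_\delta\cap\mathcal U\ne\emptyset\},\qquad \alpha=\frac{1-\delta_*}{2}, \tag{4.3}
$$

with $\delta_*=1$ if there is no such $\delta$.

**Lemma 1.** *Each $W_\delta$ is compact and convex, and its points satisfy*

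$$
\sqrt{1-\delta^2}\,|\operatorname{Im}z|\le\delta(1-\operatorname{Re}z). \tag{4.4}
$$

*Under (4.1), $0\le\alpha<1/2$, and $\alpha>0$ if and only if $\mathcal U$ meets the open disc $|\zeta|<\rho$. In that case the infimum in (4.3) is attained.*

*Proof.* See Supplementary A. □

**Proposition 1.** *Let Assumption 1 hold, let $2\le p<\infty$, and put $\delta=1-2/p$. For $\zeta\notin\rho W_\delta$,*

$$
\|(\zeta\mathbf I-\mathbf J)^{-1}\|_p\le\frac{M}{m\operatorname{dist}(\zeta,\rho W_\delta)}.
$$

*Proof.* See Supplementary B. □

**Theorem 1.** *Let Assumptions 1–3 and (4.1) hold. Suppose that one of the following is true:*

*(a) $2\le p<\infty$ and $1/p>\alpha$;*

*(b) $p=\infty$, and $\mathcal U$ does not meet the closed disc $|\zeta|\le\rho$;*

*(c) $p=\infty$, and every ball of radius $\ell$ in $\mathcal G$ has at most $\Gamma(\ell)$ nodes, where $\ell^{-1}\log\Gamma(\ell)\to0$.*

*Then there are $c,C>0$ and $\lambda\in(0,1)$, depending only on $m,M,\rho,L,Q,a,K,\gamma,p$ and, in case (c), on $\Gamma$, with the following property. If*

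$$
h\le c,\qquad n^{1/p}h^\nu\le c,\qquad E_0:=\max_{k<r}\|\mathbf e_k\|_p\le c, \tag{4.5}
$$

*then for all $k$*

$$
\|\mathbf e_k\|_\infty\le\|\mathbf e_k\|_p\le C\big(\lambda^kE_0+n^{1/p}h^\nu\big). \tag{4.6}
$$

*If $F$ is quadratic in $\mathbf x$, only the first condition in (4.5) is needed.*

*Proof.* See Supplementary C. □

Case (a) always allows $p=2$, so the root mean square error is $O(h^\nu)$ uniformly in $n$. It also gives the nodewise bound $O(n^{\alpha+\varepsilon}h^\nu)$. Cases (b) and (c) give nodewise bounds independent of $n$, and case (c) includes grids of fixed dimension.

The next two results show that $\alpha$ cannot be lowered.

**Proposition 2.** *Let (4.1) hold. Suppose that $0<\eta<u$, $\theta\in\mathbb R$ and $|w|=1$ satisfy*

$$
a(w)\varphi(\zeta)=1,\qquad \zeta=\rho\,\frac{\cosh(\eta+\mathrm i\theta)}{\cosh u}. \tag{4.7}
$$

*Then there is $c>0$ such that, for all large $n$ and all $h\in(0,1]$, some problem (2.2) has the following properties.*

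- *It satisfies Assumptions 1–3.*
- *Its graph is connected and planar, with at most $n$ nodes and degrees at most $e^{2u}+5$.*
- *It has a node $o$ with $x^{*o}(t)\equiv0$ at which, for all starting values,*

$$
\limsup_{k\to\infty}|x^o_k|\ge c\,n^{(1-\eta/u)/2}h^\nu. \tag{4.8}
$$

*If $b=e^{2u}$ is an integer, the graph can be taken to be a complete $b$-ary tree with root $o$, with $D_{ii}=M$ and $B_{ij}=\rho M/(b+1)$.*

*Proof.* See Supplementary D. □

**Theorem 2.** *Let (4.1) hold and let $\alpha>0$. There is $c>0$ such that, for all large $n$ and all $h\in(0,1]$, some problem (2.2) satisfying Assumptions 1–3, on a planar graph of bounded degree with at most $n$ nodes, has*

$$
\limsup_{k\to\infty}\|\mathbf e_k\|_\infty\ge c\,n^\alpha h^\nu
$$

*for all starting values. This error occurs at a node whose optimal value never moves.*

*Proof.* See Supplementary E. □

In the construction, the optimum oscillates with amplitude $O(h^\nu)$ near the boundary of the network, and the method focuses the resulting wave on the center. The frequency is a fixed fraction of the sampling rate, so the trajectory depends on $h$. Assumption 3 permits this, as does the regularity assumed in [4], which involves two time derivatives. If derivatives up to an order $\nu'>\nu$ must be bounded, the same construction gives only $cn^\alpha h^{\nu'}$.

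We now specialize to DeNSP. Define

$$
q_c(\gamma)=\begin{cases}\dfrac{\sqrt y}{1+y},\ \text{ where } y>0 \text{ solves } y(1+y)=\dfrac{\gamma}{1-\gamma}, & 0<\gamma\le\frac{20}{21},\\[2ex] \dfrac{4}{3\gamma}-1, & \frac{20}{21}\le\gamma\le1.\end{cases} \tag{4.9}
$$

**Theorem 3.** *Let $a(w)=2w-w^2$ and $q=\rho^{K+1}$.*

*(i) Condition (4.1) holds if and only if $K$ is odd or $\gamma(1+q)<4/3$.*

*(ii) If $q<q_c(\gamma)$, then Theorem 1(b) applies. If (4.1) holds, then $\alpha>0$ if and only if $q>q_c(\gamma)$. Moreover, $q_c(1)=1/3$ and $\max_\gamma q_c(\gamma)=q_c(2/3)=1/2$.*

*(iii) For fixed $\rho$ and $K$, $\alpha\to1/2$ as $\gamma\to0$.*

*(iv) For fixed $\gamma$ and fixed odd $K$, as $\rho\to1$,*

$$
\frac12-\alpha\sim\frac{3\sqrt3}{4}\sqrt{\gamma(K+1)(1-\rho)}.
$$

*Proof.* See Supplementary F. □

For odd $K$, which includes the levels $K=3,5$ tested in [4], Euclidean stability never fails. Yet if $\rho^{K+1}>1/2$, no step size gives $O(h^2)$ nodewise accuracy uniformly over networks. Very small steps are nearly as bad as the Euclidean estimate allows.

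An elementary change of predictor removes the growth without extra communication. It spreads the backward difference over a longer interval, as is done with the sparse filters of sigma-delta quantization [15].

**Corollary 1.** *Let Assumptions 1–3 hold with $\nu=2$, and let $T\ge2/(\gamma(1-\rho^{K+1}))$ be an integer. Then Theorem 1(b) applies to the predictor*

$$
\mathbf x_{k|k-1}=\mathbf x_{k-1}+\frac{\mathbf x_{k-1}-\mathbf x_{k-1-T}}{T}.
$$

*Proof.* Here $a(w)=(1+1/T)w-w^{T+1}/T$, so $a(1)=1$ and $a'(1)=0$. For $|w|\le1$ and $|\zeta|\le\rho$ we have $|a(w)\varphi(\zeta)|\le(1+2/T)(1-2/T)<1$. □

## 5. Example

The following example can be checked by hand. Take (2.2) on a complete binary tree, with $B_{ij}=1$ and $m_i=\sqrt{10}-\deg i$. Then $D_{ii}=\sqrt{10}$ and $\rho=3/\sqrt{10}$. Run DeNSP with $K=1$ and $\gamma=1$.

An eigenvalue $\zeta$ of $\mathbf J$ contributes the roots of $z^2=\zeta^2(2z-1)$ to the error dynamics. Both roots have modulus $|\zeta|\le\rho<0.95$, whatever the depth of the tree.

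Now take $w=(4+3\mathrm i)/5$ and $e^{2u}=2$. Then $a(w)=(33+6\mathrm i)/25$, so (4.7) requires $\zeta^2=(11-2\mathrm i)/15$. Since $\cosh^2u=9/8$, the number $\sigma=\eta+\mathrm i\theta$ satisfies

$$
\cosh^2\sigma=\frac{11-2\mathrm i}{12},\qquad \cosh2\eta=|\cosh\sigma|^2+|\sinh\sigma|^2=\frac{5\sqrt5}{12}+\frac{\sqrt5}{12}=\frac{\sqrt5}{2}.
$$

Thus $e^{2\eta}=(1+\sqrt5)/2$. By Proposition 2, there are targets $c^i(t)$ with uniformly bounded velocities and accelerations for which the limiting error at the root is at least

$$
c\,h^2n^{\beta},\qquad \beta=\frac12\Big(1-\log_2\frac{1+\sqrt5}{2}\Big)>0.152.
$$

By Theorem 3, a bound that is uniform over all networks with this $\rho$ holds exactly for $K\ge20$ when $\gamma=1$, and exactly for $K\ge13$ when $\gamma=2/3$. Corollary 1 gives such a bound with $K=1$, $\gamma=1$ and $T=20$.

## 6. Conclusions

For diagonally dominant costs, backward Euler prediction can concentrate the tracking error on single nodes, even when the network is undirected and the method is stable. We determined when this happens and found the exact exponent of $n$, for this rule and for all consistent linear predictors with constant coefficients.

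Three points remain open. The upper and lower bounds differ by a factor $n^\varepsilon$. At $\rho^{K+1}=q_c(\gamma)$, under (4.1), we know that $\alpha=0$ but not whether the error constant stays bounded. For nonquadratic costs the upper bound is only local.

## References

1. A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, G. B. Giannakis, Time-varying convex optimization: Time-structured algorithms and applications, *Proc. IEEE*, **108** (2020), 2032–2048.
2. A. Simonetto, A. Koppel, A. Mokhtari, G. Leus, A. Ribeiro, Decentralized prediction-correction methods for networked time-varying convex optimization, *IEEE Trans. Autom. Control*, **62** (2017), 5724–5738.
3. A. Mokhtari, Q. Ling, A. Ribeiro, Network Newton distributed optimization methods, *IEEE Trans. Signal Process.*, **65** (2017), 146–161.
4. Z. Sun, H. Zhu, H. Xu, Distributed Newton method for time-varying convex optimization with backward Euler prediction, *AIMS Math.*, **9** (2024), 27272–27292.
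5. T. Kamijima, N. Marumo, A. Takeda, A simple yet highly accurate prediction-correction algorithm for time-varying optimization, arXiv:2504.05798.
6. D. Swaroop, J. K. Hedrick, String stability of interconnected systems, *IEEE Trans. Autom. Control*, **41** (1996), 349–357.
7. B. Besselink, S. Knorn, Scalable input-to-state stability for performance analysis of large-scale networks, *IEEE Control Syst. Lett.*, **2** (2018), 507–512.
8. E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, arXiv:2203.11708.
9. A. Figà-Talamanca, C. Nebbia, *Harmonic analysis and representation theory for groups acting on homogeneous trees*, Cambridge University Press, 1991.
10. V. A. Liskevich, M. A. Perelmuter, Analyticity of submarkovian semigroups, *Proc. Amer. Math. Soc.*, **123** (1995), 1097–1104.
11. M. Haase, Form inequalities for symmetric contraction semigroups, arXiv:1503.02895.
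12. M. Haase, P. C. Kunstmann, H. Vogt, On the numerical range of generators of symmetric $L_\infty$-contractive semigroups, arXiv:1603.08862.
13. F. Bauer, B. Hua, M. Keller, On the $l^p$ spectrum of Laplacians on graphs, *Adv. Math.*, **248** (2013), 717–735.
14. J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.*, **34** (1973), 251–270.
15. C. S. Güntürk, One-bit sigma-delta quantization with exponential accuracy, *Comm. Pure Appl. Math.*, **56** (2003), 1608–1630.
16. C. A. Desoer, Slowly varying discrete system $x_{i+1}=A_ix_i$, *Electron. Lett.*, **6** (1970), 339–340.

## Supplementary

### A. Proof of Lemma 1

For fixed $u$, the points in (4.2) fill the ellipse $\mathcal E_u$ centered at $0$ with semi-axes $\cosh(\delta u)/\cosh u$ and $\sinh(\delta u)/\cosh u$. These depend continuously on $u$ and tend to $0$ as $u\to\infty$. Hence $W_\delta$ is compact and star-shaped about $0$.

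The maximum of $\operatorname{Re}(e^{-\mathrm i\phi}z)$ on $\mathcal E_u$ is $\sqrt{\chi(u)}$, where

$$
\chi(u)=\frac{\sinh^2(\delta u)+\cos^2\phi}{\cosh^2u}.
$$

If $\cos\phi=\delta$, the inequality $\sinh(\delta u)\le\delta\sinh u$ gives $\chi\le\delta^2$. This proves (4.4).

Convexity is clear for $\delta=0$, so let $\delta>0$. Differentiation gives

$$
\chi'(u)=\frac{2\sinh u}{\cosh^3u}\big(\Phi(u)-\cos^2\phi\big),\qquad \Phi(u)=\frac\delta2\sinh(2\delta u)\coth u-\sinh^2(\delta u),
$$

$$
\Phi'(u)=\delta\coth u\,\sinh(2\delta u)\big(\delta\coth(2\delta u)-\coth2u\big)<0.
$$

The last inequality holds because $x\coth x$ is increasing. Since $\chi(u)>0$ for $u>0$ and $\chi(u)\to0$ at infinity, $\chi$ has a unique maximizer $u_\phi\ge0$.

If $u_\phi>0$, the ellipse $\mathcal E_{u_\phi}$ is strictly convex. If $u_\phi=0$, then $\cos\phi\ne0$ and $\mathcal E_0=[-1,1]$. In both cases $\operatorname{Re}(e^{-\mathrm i\phi}z)$ has a unique maximizer on $W_\delta$, and therefore on its convex hull. So every boundary point of the convex hull belongs to $W_\delta$. As $W_\delta$ is star-shaped, it equals its convex hull.

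For $u>0$ the ellipse $\mathcal E_u$ lies in the open unit disc. As $\delta\to1$, its semi-axes tend to $1$ and $\tanh u$. Consequently

$$
\bigcup_{\delta<1}W_\delta=\{|z|<1\}\cup\{-1,1\}.
$$

Under (4.1), it follows that $\delta_*<1$ exactly when $\mathcal U$ meets $|\zeta|<\rho$.

Suppose that $\delta_*<1$. Choose $\zeta_j\in\rho W_{\delta_j}\cap\mathcal U$ with $\delta_j\downarrow\delta_*$, and corresponding parameters $u_j$, $\eta_j$ and $\theta_j\in[0,2\pi]$. The $u_j$ are bounded, since otherwise a subsequence of $\zeta_j$ would tend to $0\notin\mathcal U$. A convergent subsequence gives a point of $\rho W_{\delta_*}\cap\mathcal U$. By (4.1), $\delta_*>0$, so $\alpha<1/2$. □

### B. Proof of Proposition 1

We use the two-point reduction of [10–12], adapted to blocks. For a nonzero complex vector $\mathbf x$, put

$$
S_D=\sum_i|\mathbf x^i|^{p-2}(\mathbf x^i)^{\mathsf H}\mathbf D_{ii}\mathbf x^i\ge m\|\mathbf x\|_p^p,\qquad S_B=\sum_{i,j}|\mathbf x^i|^{p-2}(\mathbf x^i)^{\mathsf H}\mathbf B_{ij}\mathbf x^j.
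$$

An edge $\{i,j\}$ with a zero endpoint contributes nothing to $S_B$. Otherwise, order the endpoints and write

$$
|\mathbf x^i|^p=Pe^u,\qquad |\mathbf x^j|^p=Pe^{-u},\qquad (\mathbf x^i)^{\mathsf H}\mathbf B_{ij}\mathbf x^j=s\,|\mathbf B_{ij}|\,|\mathbf x^i|\,|\mathbf x^j|\,e^{\mathrm i\theta},
$$

with $u\ge0$ and $s\in[0,1]$. Then $|\mathbf x^i|^{p-1}|\mathbf x^j|=Pe^{\delta u}$ and $|\mathbf x^j|^{p-1}|\mathbf x^i|=Pe^{-\delta u}$. Since $\mathbf B$ is real symmetric, the two terms belonging to this edge sum to

$$
2sP|\mathbf B_{ij}|\cosh(\delta u+\mathrm i\theta)=s\,|\mathbf B_{ij}|\big(|\mathbf x^i|^p+|\mathbf x^j|^p\big)\frac{\cosh(\delta u+\mathrm i\theta)}{\cosh u}.
$$

Thus $S_B$ is a nonnegative combination of points of $W_\delta$, with total weight at most

$$
\sum_i|\mathbf x^i|^p\sum_j|\mathbf B_{ij}|\le\rho S_D.
$$

The set $W_\delta$ is convex and contains $0$, so $S_B/S_D\in\rho W_\delta$. By Hölder's inequality,

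$$
\begin{aligned}
m\|\mathbf x\|_p^p\operatorname{dist}(\zeta,\rho W_\delta)&\le|\zeta S_D-S_B|=\Big|\sum_i|\mathbf x^i|^{p-2}(\mathbf x^i)^{\mathsf H}\mathbf D_{ii}\big((\zeta\mathbf I-\mathbf J)\mathbf x\big)^i\Big|\\
&\le M\|\mathbf x\|_p^{p-1}\|(\zeta\mathbf I-\mathbf J)\mathbf x\|_p.
\end{aligned}
$$

This proves the estimate. □

### C. Proof of Theorem 1

Constants in this proof depend only on the quantities listed in the theorem.

*Step 1: a uniform resolvent bound.* Let $\Omega$ be $\rho W_{1-2/p}$ in case (a), the closed disc of radius $\rho$ in case (b), and $[-\rho,\rho]$ in case (c). In case (a) we have $1-2/p<\delta_*$. So in every case $\Omega$ is compact, convex and disjoint from $\mathcal U$, and it contains the spectrum of $\mathbf J$.

Choose $\epsilon>0$ such that the closed $\epsilon$-neighborhood of $\Omega$ avoids $\mathcal U$, and let $\mathcal C$ be its boundary. We claim that, for all $\mathbf x$ and $t$,

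$$
\|(\zeta\mathbf I-\mathbf J)^{-1}\|_p\le C\qquad(\zeta\in\mathcal C). \tag{C.1}
$$

In case (a) this is Proposition 1. In case (b) it follows from $\|\mathbf J\|_\infty\le\rho$.

In case (c) we argue as in [13,14]. Proposition 1 bounds $\mathbf R=(\zeta\mathbf I-\mathbf J)^{-1}$ in the $2$-norm by $M/(m\epsilon)$. Fix a node $i$, and let $\boldsymbol\Lambda$ multiply block $j$ by $e^{s\operatorname{dist}(i,j)}$. The Schur test gives

$$
\|\boldsymbol\Lambda\mathbf J\boldsymbol\Lambda^{-1}-\mathbf J\|_2\le(e^s-1)\rho M/m.
$$

For a small fixed $s>0$, a Neumann series therefore gives $\|\boldsymbol\Lambda\mathbf R\boldsymbol\Lambda^{-1}\|_2\le2M/(m\epsilon)$. Hence $|\mathbf R_{ji}|\le Ce^{-s\operatorname{dist}(i,j)}$ for all $i,j$. Since $\sum_\ell\Gamma(\ell)e^{-s\ell}<\infty$, (C.1) follows.

*Step 2: frozen coefficients.* Give $r$-tuples of vectors the largest of their $p$-norms. Let $A(\mathbf J)$ be the block companion matrix obtained by substituting $\mathbf J$ for $\zeta$. The entries of $A(\zeta)^k$ are polynomials in $\zeta$, so

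$$
A(\mathbf J)^k=\frac1{2\pi\mathrm i}\oint_{\mathcal C}A(\zeta)^k\otimes(\zeta\mathbf I-\mathbf J)^{-1}\,d\zeta.
$$

On the compact set $\mathcal C$, the spectral radius of $A(\zeta)$ is below $1$. Hence $A(\zeta)^k\to0$ uniformly there. By (C.1), there is a constant $N$ such that

$$
\|A(\mathbf J)^N\|\le1/4\qquad\text{for every }\mathbf J=\mathbf J(\mathbf x;t). \tag{C.2}
$$

*Step 3: the perturbed recursion.* By Assumptions 1 and 2 and the Schur test, $\mathbf D^{-1}$, $\mathbf B$ and $\mathbf J$ are bounded in the $p$-norm. They are also Lipschitz in that norm with respect to $\|\mathbf x-\mathbf y\|_\infty+|t-s|$. Put $\mathbf J_k=\mathbf J(\mathbf x_k^*;t_k)$. Assumption 3 gives $\|\mathbf J_k-\mathbf J_{k-1}\|_p\le Ch$.

We have $\nabla F(\mathbf x_{k|k-1};t_k)=\bar{\mathbf H}\hat{\mathbf e}_k$, where $\bar{\mathbf H}$ is the mean of the Hessian on the segment from $\mathbf x_k^*$ to $\mathbf x_{k|k-1}$. Moreover,

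$$
\|\bar{\mathbf H}-\mathbf H(\mathbf x_{k|k-1};t_k)\|_p\le L\|\hat{\mathbf e}_k\|_\infty.
$$

The computation leading to (3.1), together with the Lipschitz bound for $\mathbf J$, now yields

$$
\mathbf e_k=\big(\varphi(\mathbf J_k)+\mathbf P_k\big)\hat{\mathbf e}_k,\qquad \|\mathbf P_k\|_p\le C\|\hat{\mathbf e}_k\|_\infty. \tag{C.3}
$$

For quadratic costs, $\mathbf P_k=0$.

Because $(1-w)^\nu$ divides $1-a(w)$, the vector $\boldsymbol\tau_k$ is a fixed combination of $\nu$-th differences of $\mathbf x^*$. Thus $\|\boldsymbol\tau_k\|_p\le C\mu$, where $\mu=n^{1/p}h^\nu$.

Put $\mathbf z_k=(\mathbf e_k,\dots,\mathbf e_{k-r+1})$. Then

$$
\mathbf z_k=\mathcal A_k\mathbf z_{k-1}+\mathbf f_k,\qquad \|\hat{\mathbf e}_k\|_\infty\le C(\|\mathbf z_{k-1}\|+\mu).
$$

Here $\mathcal A_k$ is the companion matrix formed with $\varphi(\mathbf J_k)+\mathbf P_k$, and the only nonzero component of $\mathbf f_k$ is $-(\varphi(\mathbf J_k)+\mathbf P_k)\boldsymbol\tau_k$.

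*Step 4: induction.* We use the standard argument for slowly varying systems [16]. Suppose that $h$, $\mu$ and all $\|\mathbf z_l\|$ with $r-1\le l<k$ are at most $\epsilon_0\le1$. For $r\le l\le k$ we then have

$$
\|\mathcal A_l\|\le C,\qquad \|\mathbf f_l\|\le C\mu,\qquad \|\mathcal A_l-A(\mathbf J_l)\|\le C\epsilon_0.
$$

A product of $N$ consecutive such matrices differs from some $A(\mathbf J_l)^N$ by $O(\epsilon_0)$. Fix $\epsilon_0$ so small that, by (C.2), every such product has norm at most $1/2$. Variation of constants gives

$$
\|\mathbf z_k\|\le C_1(\lambda^kE_0+\mu),\qquad \lambda=2^{-1/N}.
$$

Choose $c\le\epsilon_0$ with $2C_1c\le\epsilon_0$. Under (4.5) we get $\|\mathbf z_k\|\le\epsilon_0$, which closes the induction and proves (4.6). When $\mathbf P_k=0$, the argument uses only the smallness of $h$. □

### D. Proof of Proposition 2

*The network.* Fix an integer $n_0\ge m/(M-m)$. Take layers $\ell=0,\dots,R$, where layer $\ell$ has $n_\ell=\lceil n_0e^{2u\ell}\rceil$ nodes. The total is at most $C_2e^{2uR}$ for a constant $C_2$. Let $R$ be the largest integer with $C_2e^{2uR}\le n$. Then $e^{2uR}$ is comparable to $n$, and $R>K$ for large $n$.

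Partition $[0,1]$ into $n_\ell$ equal intervals $I_i$, one for each node $i$ of layer $\ell$. For $i$ in layer $\ell$ and $j$ in layer $\ell+1$, set

$$
D_{ii}=\frac{Mn_0e^{2u\ell}}{n_\ell},\qquad B_{ij}=B_{ji}=\frac{\rho Mn_0e^{(2\ell+1)u}}{2\cosh u}\operatorname{length}(I_i\cap I_j).
$$

The edges are the pairs with $B_{ij}>0$. A node has at most $2$ neighbors in the previous layer and at most $e^{2u}+3$ in the next. If the layers are drawn on parallel lines in their natural order, no edges cross.

The choice of $n_0$ gives $m\le D_{ii}\le M$. The weights from node $i$ to the next layer and to the previous layer, when these layers exist, sum respectively to

$$
\rho D_{ii}\frac{e^u}{2\cosh u}\qquad\text{and}\qquad\rho D_{ii}\frac{e^{-u}}{2\cosh u}. \tag{D.1}
$$

So Assumption 1 holds. Assumption 2 holds because the Hessian is constant.

If $b=e^{2u}$ is an integer, we may take $n_0=1$, since then $D_{ii}=M$. This gives the tree in the statement.

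Let $o$ be a node of layer $0$. If the graph is disconnected, keep only the component of $o$. The matrix $\mathbf J$ acts on each component separately, so this does not affect what follows.

*An approximate eigenvector.* Put $\sigma=\eta+\mathrm i\theta$. Let $\mathbf v$ take on layer $\ell$ the value

$$
v_\ell=e^{-u\ell}\,\frac{\sinh((\ell+1)\sigma)}{\sinh\sigma}.
$$

Then $v_{-1}=0$ and $v_0=1$. The addition formula for $\sinh$ gives

$$
\frac{\rho}{2\cosh u}\big(e^{-u}v_{\ell-1}+e^uv_{\ell+1}\big)=\zeta v_\ell.
$$

By (D.1), $(\mathbf J-\zeta\mathbf I)\mathbf v$ vanishes outside layer $R$. On that layer its modulus is at most

$$
|v_{R+1}|\le\frac{e^{-u(R+1)+\eta(R+2)}}{\sinh\eta}.
$$

Now put

$$
\mathbf y=\big(\varphi(\mathbf J)-\varphi(\zeta)\mathbf I\big)\mathbf v=\gamma\sum_{j=0}^K\zeta^{K-j}\mathbf J^j(\mathbf J-\zeta\mathbf I)\mathbf v.
$$

This vector is supported on layers $R-K,\dots,R$. Since $|\zeta|\le\rho$ and $\|\mathbf J\|_\infty\le\rho$,

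$$
y^o=0,\qquad \|\mathbf y\|_\infty\le Ce^{-(u-\eta)R}. \tag{D.2}
$$

*The trajectory.* Since $|\zeta|<1$, we have $\varphi(\zeta)\ne1$, and so $a(w)\ne1$. Write $w=e^{-\mathrm i\omega}$ with $|\omega|\le\pi$, and set

$$
\kappa=c_1h^\nu e^{(u-\eta)R},\qquad \boldsymbol\xi=\frac{\kappa\,a(w)^2}{1-a(w)}\,\mathbf y,\qquad \mathbf x^*(t)=\operatorname{Re}\big(e^{\mathrm i\omega t/h}\boldsymbol\xi\big).
$$

By (D.2), $x^{*o}\equiv0$. The first $\nu$ derivatives of $\mathbf x^*$ are bounded by $(\pi/h)^\nu\|\boldsymbol\xi\|_\infty\le Cc_1$. So Assumption 3 holds for a small constant $c_1>0$.

This trajectory minimizes (2.2) with

$$
m_i=D_{ii}-\sum_jB_{ij}\ge(1-\rho)m,\qquad c^i(t)=\frac{(\mathbf H\mathbf x^*(t))^i}{m_i}.
$$

The first $\nu$ derivatives of the targets $c^i$ are also uniformly bounded.

*The error.* We have $\boldsymbol\tau_k=\operatorname{Re}(w^{-k}\kappa\,a(w)^2\mathbf y)$. The relation $a(w)\varphi(\zeta)=1$ gives

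$$
a(w)\varphi(\mathbf J)\mathbf v=\mathbf v+a(w)\mathbf y.
$$

Substitution then shows that (3.1) is solved by

$$
\hat{\mathbf e}_k=\operatorname{Re}\big(w^{-k}\kappa\,a(w)\mathbf v\big),\qquad \mathbf e_k=\operatorname{Re}\big(w^{-k}\kappa\,(\mathbf v+a(w)\mathbf y)\big).
$$

By (4.1), every other solution differs from this one by a sequence tending to zero. At node $o$, this solution equals $\kappa\operatorname{Re}w^{-k}$, whose upper limit is $\kappa$. Since $e^{2uR}$ is comparable to $n$, (4.8) follows. □

### E. Proof of Theorem 2

By Lemma 1 there is $\zeta_0\in\rho W_{\delta_*}\cap\mathcal U$. Let $\zeta$ be the first point of $\mathcal U$ on the segment from $0$ to $\zeta_0$. Then $\zeta\in\rho W_{\delta_*}$, and $\zeta$ is not real by (4.1).

Choose $|w|\le1$ with $a(w)\varphi(\zeta)=1$. If $|w|<1$, the open mapping theorem for $a$ would place a whole neighborhood of $\zeta$ in $\mathcal U$. This contradicts the choice of $\zeta$, so $|w|=1$.

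By (4.2), $\zeta$ has the form (4.7) with $0\le\eta\le\delta_*u$. We have $\eta>0$ because $\zeta$ is not real, and therefore $0<\eta<u$. Proposition 2 now applies, with $(1-\eta/u)/2\ge\alpha$. □

### F. Proof of Theorem 3

*(i)* We have $1-a(w)=(1-w)^2$. For $|w|\le1$, the number $1-w$ is purely imaginary only when it is $0$. So the real values of $a$ on the closed disc form the interval $[-3,1]$.

A real $\zeta$ therefore belongs to $\mathcal U$ exactly when $\varphi(\zeta)\ge1$ or $\varphi(\zeta)\le-1/3$. On $[-\rho,\rho]$ we have $\varphi<1$. The minimum of $\varphi$ there is $1-\gamma$ for odd $K$ and $1-\gamma(1+q)$ for even $K$. This proves (i).

*(ii)* The points of $\mathcal U$ are the solutions of $\gamma\zeta^{K+1}=1/a(w)-1+\gamma$ with $|w|\le1$ and $a(w)\ne0$. The reciprocal of the right side is $a/(1-(1-\gamma)a)$. By the proof of (i), it has no pole in the closed disc. The maximum principle shows that the least $|\zeta|$ occurs for some $w=e^{\mathrm i\omega}$.

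Put $y=2-2\cos\omega\in[0,4]$. Then $(1-w)^2=-wy$, so

$$
\gamma(1-\zeta^{K+1})=\frac{y}{2-w}. \tag{F.1}
$$

Since $|2-w|^2=1+2y$ and $\operatorname{Re}(2-w)=1+y/2$, we obtain

$$
|\zeta|^{2K+2}=1+\frac{(1-\gamma)y^2-2\gamma y}{\gamma^2(1+2y)}.
$$

The derivative in $y$ has the sign of $(1-\gamma)y(1+y)-\gamma$.

If $\gamma\le20/21$, the minimum is at the root of this expression. There $\gamma=y(1+y)/(1+y+y^2)$, and the minimum equals $y/(1+y)^2$. If $\gamma\ge20/21$, the minimum is at $y=4$ and equals $(4/(3\gamma)-1)^2$. Hence

$$
\min_{\zeta\in\mathcal U}|\zeta|^{K+1}=q_c(\gamma).
$$

The first two claims follow from this and Lemma 1. Finally, $\sqrt y/(1+y)\le1/2$, with equality at $y=1$, that is, at $\gamma=2/3$. On the second branch of (4.9), $q_c\le2/5$.

*(iii)* Condition (4.1) holds for $\gamma\le2/3$. In (F.1) take $y=\gamma(1-(\rho/2)^{K+1})$. As $\gamma\to0$ we have $w\to1$, so $\mathcal U$ contains points tending to $\rho/2$.

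For each $\delta>0$, the convex set $W_\delta$ contains $\pm1$ and a neighborhood of $0$. Hence $\rho/2$ is an interior point of $\rho W_\delta$. It follows that $\delta_*\to0$.

*(iv)* Put $\epsilon=1-\rho$, $\Theta=\gamma(K+1)$ and $\psi=\frac{3\sqrt3}{2}\sqrt{\Theta\epsilon}$. We must show that $\delta_*\sim\psi$.

For small $\omega$, let $\zeta=1-X-\mathrm iY$ be the solution of (F.1) near $1$. Taylor expansion gives

$$
X=\frac{\omega^2}{\Theta}\big(1+O(\omega^2)\big),\qquad Y=\frac{\omega^3}{\Theta}\big(1+O(\omega^2)\big).
$$

Write $\zeta/\rho=1-s-\mathrm it$, so that $s=(X-\epsilon)/\rho$ and $t=Y/\rho$.

For the upper bound, take $\omega=\sqrt{3\Theta\epsilon}$. Then $s\sim2\epsilon$ and $t/s\sim\psi$. Fix $\vartheta>1$, and put $\delta=\vartheta\psi$ and $u=\sqrt s$. For small $\epsilon$,

$$
\frac{(1-s)^2\cosh^2u}{\cosh^2(\delta u)}+\frac{t^2\cosh^2u}{\sinh^2(\delta u)}=1-s+\frac{s}{\vartheta^2}+o(s)<1.
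$$

So $\zeta/\rho\in\mathcal E_u\subset W_\delta$. Since $\vartheta>1$ was arbitrary, $\delta_*\le(1+o(1))\psi$. In particular, $\delta_*\to0$.

For the lower bound, take the point $\zeta\in\rho W_{\delta_*}$ and the root $w=e^{\mathrm i\omega}$ constructed in Supplementary E. By (4.4), every accumulation point of $\zeta$ as $\rho\to1$ is real. It therefore lies in $\mathcal U\cap[-1,1]$, which is $\{-1,1\}$ because $K$ is odd.

Both $\mathcal U$ and $W_{\delta_*}$ are symmetric under $\zeta\mapsto-\zeta$, so we may assume that $\zeta\to1$. Then $w\to1$, and the expansion above applies. It gives $|Y|=(1+o(1))\sqrt\Theta\,X^{3/2}$.

As $\zeta$ is not real, (4.4) implies $X>\epsilon$ and

$$
\frac{\delta_*}{\sqrt{1-\delta_*^2}}\ge\frac{|Y|}{X-\epsilon}\ge(1+o(1))\sqrt\Theta\,\min_{x>\epsilon}\frac{x^{3/2}}{x-\epsilon}=(1+o(1))\psi,
$$

where the minimum is attained at $x=3\epsilon$. Thus $\delta_*\sim\psi$, and $1/2-\alpha=\delta_*/2$ gives the stated formula. □
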